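# Timely Trajectory Reconstruction for Arbitrary Arrival and Service Times: Near-Clairvoyant Buffering and the Price of Freshness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote tracking system must keep a monitor up to date and also leave it enough samples to rebuild the past. Kang, Tripathi and Brinton compared packet-dropping policies for a Wiener source in a last-come-first-serve (LCFS) queue with $B$ waiting slots. We determine how much can be gained over such policies. We keep their queue, which is non-preemptive, work-conserving, drops only on overflow and never inspects sample values. We let the policy choose the service order, and we allow arbitrary arrival and service times. The benchmark is the best clairvoyant policy for the same queue. For $B\ge2$, a randomized priority policy has expected reconstruction error at most $2.17(1+2/B)$ times the benchmark on every input. In heavy traffic, as $B\to\infty$, the best achievable ratio lies between $1.0353$ and $1.0407$. In contrast, under heavy Poisson traffic and sufficiently variable i.i.d. service times, every LCFS dropping policy loses a factor of order $B$. Finally, for $0<\epsilon\le1$, among policies whose expected time-average age is always within a factor $1+\epsilon$ of the minimum, the best worst-case error ratio is $\Theta(\min\{B,\epsilon^{-1/2}\})$.

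## I. Introduction

Sensor updates are often used twice. The newest one drives immediate decisions, and the full record is later used to reconstruct the trajectory of the source. The Age of Information (AoI) measures performance in the first task, and the reconstruction error (RE) measures it in the second. With a finite buffer, the two tasks compete for storage and for transmissions.

Kang, Tripathi and Brinton [1] studied this conflict for a Wiener source. They computed the peak age and RE of the Keep-Old and Keep-Fresh policies in an LCFS $M/M/1/B+1$ queue. They also proposed Inter-arrival-Aware (IaA) policies, which lower the RE by about $17$–$18\%$ in their single-slot heavy-traffic simulations. They treat general distributions by simulation and give no lower bounds.

In this paper, we ask how close a causal policy can come to one that knows all future arrival and service times, and how much of this performance survives a constraint on the age.

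### A. Related Works

Packet management for freshness was analyzed in [2], and age-optimality of serving the newest packet in [3]. The balance between current and historical information was studied in [4] and [1].

The closest sample-path result is due to Draper, Trott and Wornell [5]. They manage a finite buffer of multiresolution-coded signals and match the distortion of a non-causal algorithm. Our priority rule follows their principle, and Lemma III.1 is the standard greedy argument behind it. Their source code supplies layers with known values. A raw sample has no such value, because its usefulness depends on which neighbors are delivered. We show that exact sample-path optimality is then impossible, although the loss is small. Bisection delivery orders [6] and redundancy-aware dropping [7] have been used as heuristics in sensor networks.

During one long transmission, our problem resembles online checkpointing [8], [9]. There the cost is the *largest* gap, and the optimal asymptotic deterministic ratio is $\ln4$ [9]. Our cost is the sum of squared gaps, and the stored points drain through an unpredictable server. Our constructions borrow randomly shifted dyadic grids (see, e.g., [10]) and Kakutani's interval splitting [11]. Our constant $1/(2\ln^22)$ is also the normalized mean-square gap of the logarithmic sequence of de Bruijn and Erdős [12].

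### B. Contributions

Within the model of Section II, we prove the following.

- The *Keep-Coarse* policy has expected error within a factor $2.17(1+2/B)$ of the clairvoyant error, for every input and every $B\ge2$ (Theorem III.2).
- In a heavily loaded $M/G/1/B+1$ queue with sufficiently variable service times, it beats every LCFS dropping policy by a factor of order $B$ (Theorem III.3).
- In heavy traffic with $B\to\infty$, deterministic policies approach the ratio $1/(2\ln^22)<1.0407$, and no randomized policy beats $1.0353$ (Theorem IV.1).
- If the time-average age may exceed its minimum by a fraction $\epsilon\in(0,1]$, the optimal worst-case error ratio is $\Theta(\min\{B,\epsilon^{-1/2}\})$ (Theorem V.1).

## II. System Model and Problem Formulation

### A. System Model

A standard Wiener process $W$ is observed on $[0,T]$. An *input* consists of a finite set $\mathcal A$ of generation times $0<t_1<t_2<\dots\le T$ and positive service times $S_1,S_2,\dots$. We identify packets with their generation times and put $t_0=0$. The $k$th transmission lasts $S_k$, whichever packet it carries.

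The server is non-preemptive and never idles while a packet waits. A drop occurs exactly when an arrival finds $B$ packets waiting. At ties, arrivals are handled before departures. After time $T$, the queue drains.

A *policy* chooses which of the $B+1$ packets to drop at an overflow, and which waiting packet to transmit. It is causal, may be randomized, and does not use the values of $W$. The input is independent of $W$ and of the policy's random choices. Expectations of costs are over these choices.

The queue length does not depend on the policy. Hence neither do the transmission start times $\tau_1<\dots<\tau_N$ in $[0,T]$. Let $M(s,t)$ be the number of them in $[s,t)$.

### B. Age of Information

The age $\Delta(t)$ is $t$ minus the largest generation time delivered by $t$, or $t$ itself before the first delivery. We use the area $H=\int_0^T\Delta(t)\,dt$. Thus our metric is the time-average age, whereas [1] uses the peak age.

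Let $a_k$ be the latest arrival at or before $\tau_k$, and let $d_k=\min\{\tau_k+S_k,T\}$. Put $a_0=d_0=0$ and $d_{N+1}=T$. Every policy has
$$\Delta(t)\ge t-a_k\qquad\text{for }d_k\le t<d_{k+1}.\tag{1}$$
Keep-Fresh, which serves LCFS and never drops the arriving packet, attains equality. We denote its area by $H^*$.

### C. Reconstruction Error

For a finite $X\subset[0,T]$, the *gaps* of $X$ are the intervals between consecutive points of $X\cup\{0,T\}$. Let $Q(X)$ be the sum of their squared lengths. We give the receiver $W(0)$ and $W(T)$ for free. If $X$ is the delivered set, linear interpolation has mean-square error [1]
$$\mathrm{RE}=\frac{Q(X)}{6T}.$$

Call $Y\subset\mathcal A$ *feasible* if
$$|Y\cap[s,t]|\le B+M(s,t)\qquad\text{for all }s\le t\text{ in }\mathcal A.\tag{2}$$
Every delivered set is feasible: just after the arrival at $t$ is handled, each of its packets in $[s,t]$ is waiting or has started service in $[s,t)$. Define
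$$Q^*=\min\{Q(Y):Y\text{ feasible}\}\ \ge\ Q(\mathcal A).$$
Lemma III.1 below shows that a clairvoyant policy attains $Q^*$ by giving priority to a minimizing set.

## III. $G/G/1/B+1$ Queueing Systems

### A. Keep-Coarse Policy

A *priority policy* marks each packet on arrival, drops a packet of lowest mark, and transmits one of highest mark. Packets above any threshold then behave as if the others were absent. This gives the following lemma, proved in Appendix A.

**Lemma III.1.** *Under a priority policy, let $P$ be the set of packets whose marks exceed a given threshold. The number of dropped packets of $P$ equals*
$$\sum_{[s,t]\in\mathcal I}\big(|P\cap[s,t]|-B-M(s,t)\big)\tag{3}$$
*for some family $\mathcal I$ of disjoint intervals with endpoints in $\mathcal A$. In particular, it is at most $|P\setminus P'|$ for every feasible $P'\subset P$.*

It remains to choose the marks. Draw $\theta$ uniformly from $[0,1)$ and let $\ell_j=2^{j+\theta}$ for $j\in\mathbb Z$. Let $G_0$ be a uniformly shifted grid of spacing $\ell_0$. Obtain finer grids by inserting midpoints. Obtain coarser grids by keeping alternate points, with a fair coin choosing which ones. Given $\theta$, each $G_j$ is a uniformly shifted grid of spacing $\ell_j$.

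*Keep-Coarse* is the priority policy that gives packet $t_i$ the mark
$$\max\{j:\ G_j\cap(t_{i-1},t_i]\ne\emptyset\}.\tag{4}$$
On a randomly shifted and scaled clock, this is the most significant bit in which two consecutive time stamps differ.

The idea is that $Q$ is, on average, a weighted count of grid cells containing no sample. Lemma III.1 controls this count at every scale simultaneously. Write $c_1=3/(4\ln2)<1.083$.

**Theorem III.2.** *For $B\ge2$ and every input, the set $X$ delivered by Keep-Coarse satisfies*
$$\mathbb E\,Q(X)\le2c_1\Big(1+\frac2B\Big)Q^*,\tag{5}$$
$$\sqrt{\mathbb E\,Q(X)}\le\sqrt{c_1\Big(1+\frac2B\Big)Q^*}+\sqrt{Q(\mathcal A)}.\tag{6}$$

The proof is in Appendix B. The term $Q(\mathcal A)$ is the cost that would remain if nothing were dropped. For Poisson arrivals of rate $\lambda$, it grows at rate $2/\lambda$, so it vanishes in heavy traffic.

### B. Comparison with LCFS Dropping Policies

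Under LCFS in heavy traffic, each transmission almost always carries a packet generated during the preceding one. A long transmission is therefore covered by about one sample, whatever the buffer size. Keep-Coarse can cover it with many.

**Theorem III.3.** *Let arrivals be Poisson with rate $\lambda$. Let service times be i.i.d., independent of the arrivals, with mean $m$ and finite variance $vm^2$. Fix $B\ge2$ and put $\overline{\mathrm{RE}}=\limsup_{T\to\infty}\mathbb E\,Q(X)/(6T)$. Almost surely, every LCFS policy has*
$$\overline{\mathrm{RE}}\ge\frac{m(1+v)}{12}-o(1),$$
*whereas Keep-Coarse has*
$$\overline{\mathrm{RE}}\le\frac m{8\ln2}\Big(1+\frac v{B-1}\Big)+o(1).$$
*The $o(1)$ terms are deterministic, independent of the policy, and vanish as $\lambda\to\infty$.*

The proof is in Appendix C. The first bound covers Keep-Old, Keep-Fresh, IaA and threshold-based IaA. As $v\to\infty$, the ratio of the two bounds tends to $\frac23(\ln2)(B-1)$. This order of improvement is the largest possible, since Keep-Fresh always has $Q(X)\le2BQ^*$ (Appendix E).

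## IV. Heavy-Traffic Queueing Systems

Guided by (6), define the *optimal heavy-traffic ratio* $c^*(B)$ as the infimum of all $c$ for which some policy and some constant $C$ satisfy
$$\sqrt{\mathbb E\,Q(X)}\le\sqrt{c\,Q^*}+C\sqrt{Q(\mathcal A)}\qquad\text{on every input.}\tag{7}$$

### A. Unequal-Splitting Policy

Dyadic grids offer only sampling densities that differ by powers of two. Splitting slightly off-center makes all densities available.

Fix $\alpha\in(1/3,1/2)$ with $\ln\alpha/\ln(1-\alpha)$ irrational. Recursively split each half-open interval of length $\ell$ into a left part of length $\alpha\ell$ and a right part of length $(1-\alpha)\ell$. Starting from the intervals $[0,\alpha^{-n})$, $n\ge0$, gives one consistent tree on $[0,\infty)$. Call each splitting point $z$ a *node*, and let $\ell(z)$ be the length of the interval it splits.

Packet $t_i$ *owns* the nodes in $(t_{i-1},t_i]$. The *Unequal-Splitting* policy is the deterministic priority policy that marks each packet with the largest $\ell(z)$ among its nodes.

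### B. Optimal Ratio

No causal policy attains ratio one. During a transmission of unknown length, a sample can be removed only by merging two gaps, so the stored samples cannot remain evenly spaced. To quantify this, let $y_0\approx1.4532$ be the root in $(1,\infty)$ of $y+1=\ln(8y)$, and put
$$\kappa=\frac{(y_0+1)^2}{4y_0}=1.0353\ldots$$

**Theorem IV.1.** *We have*
$$\kappa\le\liminf_{B\to\infty}c^*(B)\le\limsup_{B\to\infty}c^*(B)\le\frac1{2\ln^22}=1.0406\ldots$$
*The upper bound is approached by Unequal-Splitting policies with $C=4$. The lower bound holds for randomized policies, even if they know $T$ and $\mathcal A$.*

The proof is in Appendix D. Thus, for large buffers in heavy traffic, not knowing the future raises the error by between $3.5\%$ and $4.1\%$ in the worst case.

## V. Trade-off Between Age and Reconstruction Error

The policies above are designed for the error alone. Let $\Gamma(B,\epsilon)$ be the infimum of the worst-case ratio $\mathbb E\,Q(X)/Q^*$ over policies that satisfy $\mathbb E\,H\le(1+\epsilon)H^*$ on every input.

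### A. Backfill Policy

The following policy normally serves LCFS. It sends old packets only while transmissions are fast compared with the gaps it needs to fill.

Fix an integer $r\ge2$ with $B\ge2r$, and let $q=\lfloor B/(2r)\rfloor$. Put $\tau_0=0$. *Phase* $i$ consists of the transmissions $k\in((i-1)B,iB]$ and the packets generated in $(\tau_{(i-1)B},\tau_{iB}]$. For a completed phase, define
$$f_k=a_k-a_{k-1},\qquad E_i=\sum_{k\text{ in phase }i}f_k^2,\qquad R_i=\sqrt{BE_i/r}.$$

1. *Storage.* The *collection* of a phase consists of its $q$ highest-marked packets so far, or all of them if there are fewer. We use the marks (4) and break ties in favor of older packets. The newest packet and the collections of the current and previous phases are protected. An overflow drops an unprotected packet, which exists because $2q+1\le B$.
2. *Selection.* Transmission $k$ in phase $i+1\ge2$ is *eligible* if $\tau_k-\tau_{iB}\le R_i$ and $f_k\le2R_i/B$. Every $r$th eligible transmission is *selected*, counting across phases from a uniformly random offset.
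3. *Service.* A selected transmission carries a waiting member of the previous collection, if there is one. In all other cases, the newest waiting packet is sent.

### B. Optimal Trade-off

Backfill has error ratio $O(r)$, but increases the age by a fraction of only $O(1/r^2)$. One factor $1/r$ comes from the selection rule, and the other from the cutoff $R_i$. A periodic input shows that this exponent is optimal.

**Theorem V.1.** *For all $B\ge1$ and $0<\epsilon\le1$,*
$$\tfrac1{40}\min\{B,\epsilon^{-1/2}\}\le\Gamma(B,\epsilon)\le300\min\{B,\epsilon^{-1/2}\}.$$

The proof is in Appendix E. In particular, a single policy is within absolute constant factors of both the minimum age and the minimum error.

## VI. Numerical Results

The table evaluates the heavy-traffic bounds of Theorem III.3 on $\overline{\mathrm{RE}}/m$. The entries are proved bounds, not simulations.

| Service times | Any LCFS policy | Keep-Coarse, $B=5$ | $B=20$ | $B=100$ |
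|---|---|---|---|---|
| Exponential | $\ge0.166$ | $\le0.226$ | $\le0.190$ | $\le0.183$ |
| Log-normal, $\sigma=1$ | $\ge0.226$ | $\le0.258$ | $\le0.197$ | $\le0.184$ |
| Log-normal, $\sigma=2$ | $\ge4.549$ | $\le2.597$ | $\le0.690$ | $\le0.278$ |

For exponential service, [1] obtains $1/3$ for Keep-Old and Keep-Fresh at every fixed $B$. Its single-slot simulation of threshold-based IaA gives about $0.27$.

## VII. Conclusion

Marks computed from time stamps alone bring the reconstruction error within a constant factor of the clairvoyant error. With large buffers in heavy traffic, the excess is about four percent. An age constraint of $1+\epsilon$ makes the optimal ratio $\Theta(\min\{B,\epsilon^{-1/2}\})$. The exact constant in Theorem IV.1 remains open, and we have not optimized those in Theorem V.1. Deliberate idling and value-dependent decisions lie outside both our policies and our benchmark.

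## Appendix A: Proof of Lemma III.1

Consider the number of waiting packets of $P$. Arrivals outside $P$ do not change it. An arrival in $P$ increases it by one, unless it equals $B$, in which case one packet of $P$ is dropped. Each transmission start decreases it by one if it is positive.

Take a maximal period during which this number is positive and in which a packet of $P$ is dropped. Let $s$ be the arrival opening the period and $t$ the time of its last such drop. Every start in $[s,t)$ takes a packet of $P$, and $B$ of them remain after the drop at $t$. The period therefore has $|P\cap[s,t]|-B-M(s,t)$ drops from $P$. Summing gives (3). By (2), each summand is at most $|(P\setminus P')\cap[s,t]|$. ∎

## Appendix B: Proof of Theorem III.2

We first introduce notation used for any set $X\subset\mathcal A$. For a gap $(x,y)$ of $X$, let $y'$ be the last point of $\mathcal A\cup\{0\}$ before $y$. Put $Z=y-x$ and $Z'=y'-x$. No packet in $(x,y']$ belongs to $X$, and the intervals $(y',y)$ are distinct gaps of $\mathcal A$. Minkowski's inequality gives
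$$\sqrt{\mathbb E\,Q(X)}\le\sqrt{\mathbb E\textstyle\sum Z'^2}+\sqrt{Q(\mathcal A)}.\tag{8}$$

*1) Empty cells.* A *$j$-cell* is an interval $[z,z+\ell_j)$ with $z\in G_j$. Let $e_j(Y)$ count the $j$-cells contained in $(0,T)$ that miss $Y$. Given $\theta$, a fixed gap of length $Z$ contains $(Z-\ell_j)_+/\ell_j$ such cells on average. Hence every finite $Y\subset[0,T]$ that does not depend on the grids satisfies
$$\mathbb E\sum_j\ell_j^2e_j(Y)=\sum_{\text{gaps of }Y}\int_{\mathbb R}2^x(Z-2^x)_+\,dx=\frac{Q(Y)}{2\ln2}.\tag{9}$$

*2) The cost of Keep-Coarse.* Call a packet a *$j$-leader* if its mark is at least $j$. Equivalently, it is the first point of $\mathcal A\cup\{0\}$ in its $j$-cell. Let $L_j$ be the number of dropped $j$-leaders, and put $U_j=e_j(\mathcal A)+L_j$.

A cell contained in a gap $(x,y)$ of $X$ has either no arrival or a dropped leader. The same holds for a cell starting in $(x,y']$, and such a cell lies in $(0,T)$ if it has no arrival. Counting each kind of cell gives
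$$\sum(Z/\ell_j-2)_+\le U_j,\qquad\sum(Z'/\ell_j-1)_+\le U_j.$$
For $z>0$, let $\ell$ be the largest $\ell_j\le z$. Then
$$\tfrac32\sum_j\ell_j(z-\ell_j)_+=3\ell z-2\ell^2=z^2+(z-\ell)(2\ell-z)\ge z^2.$$
Applying this with $z=Z/2$ and $z=Z'$ yields
$$Q(X)\le3\sum_j\ell_j^2U_j,\qquad\sum Z'^2\le\tfrac32\sum_j\ell_j^2U_j.\tag{10}$$

*3) Comparison with the optimum.* Delete every $B$th point of an optimal feasible set, using a uniformly random offset. Deleted points are not adjacent. Deleting a point between gaps of lengths $u$ and $w$ costs $2uw\le u^2+w^2$. So some offset gives a set $Y$ with $Q(Y)\le(1+2/B)Q^*$. Any $B$ consecutive points lose one, and therefore
$$|Y\cap[s,t]|\le B-1+M(s,t).$$

Let $P'$ be the set of $j$-leaders whose cells meet $Y\cup\{T\}$. Suppose $p_1<\dots<p_n$ are its points in $[s,t]$. For $i<n$, the cell of $p_i$ does not contain $T$. It thus contains a point of $Y\subset\mathcal A$, which lies in $[p_i,p_{i+1})$. Hence $n-1\le B-1+M(s,t)$, and $P'$ is feasible.

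Every leader outside $P'$ has a cell counted by $e_j(Y)$ but not by $e_j(\mathcal A)$. Lemma III.1 gives $L_j\le e_j(Y)-e_j(\mathcal A)$, that is, $U_j\le e_j(Y)$. Combining this with (8)–(10) proves (5) and (6). ∎

## Appendix C: Proof of Theorem III.3

*1) LCFS policies.* Suppose a packet arrives during transmission $k$. The first such packet is admitted, because a slot was freed at $\tau_k$. From then until the transmission ends, the buffer holds a packet generated during it, since an overflow drops only one of at least two such packets. So transmission $k+1$ carries a packet generated during transmission $k$.

Let $n_0$ count the transmissions $k<N$ with no arrival. At most $n_0+B+1$ delivered packets are unaccounted for by the preceding argument. Hence all but $n_0+B+1$ of the first $N-1$ transmission intervals have at most one interior point of $X$. Each of these contributes at least $S_k^2/2$. For any $K>0$,
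$$Q(X)\ge\tfrac12\sum_{k<N}\min\{S_k,K\}^2-\tfrac12K^2(n_0+B+1).$$
By the strong law, $n_0/N\to\mathbb E e^{-\lambda S_1}$. Idle periods are i.i.d. exponential with rate $\lambda$, so $\liminf N/T\ge1/(m+1/\lambda)$. Letting $T$, $\lambda$ and $K$ tend to infinity in that order proves the lower bound.

*2) Keep-Coarse.* In this part, put $\tau_k=0$ for $k\le0$ and $\tau_k=T$ for $k>N$. Define
$$y_k=\frac{\tau_k+\tau_{k-1}+\dots+\tau_{k-B+2}}{B-1},\qquad Y=\{y_k:k\in\mathbb Z\}.$$
These points need not be arrivals. If $s<y_k<t$, then $\tau_k>s$ and $\tau_{k-B+2}<t$. Hence $|Y\cap(s,t)|\le M(s,t)+B-2$.

Let $P'$ be the set of $j$-leaders whose cells meet $Y$. Among its points in $[s,t]$, all but the first and last have cells inside $(s,t)$. So $P'$ is feasible, and Lemma III.1 gives $L_j\le e_j(Y)$. By (8)–(10),
$$\sqrt{\mathbb E\,Q(X)}\le\sqrt{c_1\big(Q(Y)+Q(\mathcal A)\big)}+\sqrt{Q(\mathcal A)}.\tag{11}$$

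For $0\le k\le N$, we have $\tau_{k+1}-\tau_k\le S_k+I_k$, where $S_0=0$ and $I_k$ is the idle time in $[\tau_k,\tau_{k+1}]$. Idle periods lie in distinct gaps of $\mathcal A$, so $\sum I_k^2\le Q(\mathcal A)$.

Let $\bar S_k$ be the average of $S_{k-B+2},\dots,S_k$, with $S_i=0$ for $i\le0$. Averaging is a contraction in $\ell^2$, so
$$\sqrt{Q(Y)}\le\Big(\sum_{k\le N+B}\bar S_k^2\Big)^{1/2}+\sqrt{Q(\mathcal A)}.$$
Almost surely, the running mean of $\bar S_k^2$ tends to $m^2(1+v/(B-1))$. Also $\limsup N/T\le1/m$ and $Q(\mathcal A)/T\to2/\lambda$. Substituting into (11) and using $c_1/6=1/(8\ln2)$ completes the proof. ∎

## Appendix D: Proof of Theorem IV.1

### 1) Upper bound

*Counting nodes.* Let $n(x)$ count the nodes with $\ell(z)>1$ in the tree grown from an interval of length $x$. The function $u(s)=e^{-s}n(e^s)$ is locally bounded, vanishes for $s\le0$, and satisfies
$$u(s)=e^{-s}\mathbf 1_{s>0}+\alpha\,u(s+\ln\alpha)+(1-\alpha)\,u(s+\ln(1-\alpha)).$$
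This is a renewal equation whose step distribution is non-arithmetic, with mean $\nu=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. The key renewal theorem [13] states that, for a directly Riemann integrable forcing term, the solution converges to the integral of that term divided by the mean. Thus $n(x)/x\to1/\nu$.

Fix $\beta>1/\nu$, and choose $K>1$ with $n(x)+1\le\beta x$ for all $x\ge\alpha K$. Let $P_h$ be the set of nodes with $\ell(z)>h$. It cuts $[0,\infty)$ into tree intervals of lengths in $(\alpha h,h]$. Covering $[s,t]$ by the intervals cut out by $P_{Kh}$ gives
$$|P_h\cap[s,t]|\le\beta(t-s+2Kh)/h.$$
So at most $\beta(t-s)/h+C_0$ packets in $[s,t]$ have marks above $h$, where $C_0=2K\beta+1$.

*Counting drops.* Take $B>C_0$ and put $\omega=(B-C_0)/(B+1)$. Let $Y$ be an optimal feasible set, and let $L_h$ count the dropped packets with marks above $h$. Consider an interval $[s,t]$ in (3), and write $k=B+M(s,t)$. Since $k-C_0\ge\omega(k+1)$, its summand is at most
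$$\frac\beta h\Big(t-s-(k+1)\frac{\omega h}\beta\Big).$$
The set $Y$ cuts $[s,t]$ into at most $k+1$ pieces, each inside a gap of $Y$. The function $x\mapsto(x-\omega h/\beta)_+$ is increasing and superadditive. Summing over the disjoint intervals gives
$$L_h\le\frac\beta h\sum_{\text{gaps of }Y}\Big(Z-\frac{\omega h}\beta\Big)_+.$$

Call a node *lost* if its owner is dropped, and let $N_h$ count the lost nodes of $P_h$. Put $A_i=t_i-t_{i-1}$. Nodes of $P_h$ are more than $\alpha h$ apart, so
$$N_h\le L_h+\sum_i\frac{A_i}{\alpha h}\mathbf 1_{A_i>\alpha h}.$$

*From drops to cost.* For a gap of $X$, all nodes in $(x,y']$ are lost. The pairs $s<t$ in $(x,y')$ form a set of area $Z'^2/2$. Each pair is first separated in the tree by a node in $(x,y']$. The pairs first separated by a given node $z$ have area $\alpha(1-\alpha)\ell(z)^2$. Therefore
$$\sum Z'^2\le2\alpha(1-\alpha)\sum_{z\text{ lost}}\ell(z)^2=4\alpha(1-\alpha)\int_0^\infty hN_h\,dh\le\frac{2\alpha(1-\alpha)\beta^2}\omega Q^*+8Q(\mathcal A),$$
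where we used $\alpha>1/3$. By (8), inequality (7) holds with $c=2\alpha(1-\alpha)\beta^2/\omega$ and $C=4$.

Now let $B\to\infty$, then $\beta\downarrow1/\nu$, and then $\alpha\uparrow1/2$ through admissible values. The constant tends to $1/(2\ln^22)$.

### 2) Lower bound

Put $g=\sqrt{y_0}$ and $b=(g+1/g)/2=\sqrt\kappa$. Define
$$\psi(x)=4bx-2\ln x-1-\ln8,\qquad\varphi(x)=\begin{cases}x^2,&0\le x\le g,\\ \psi(x),&x\ge g.\end{cases}$$
The definitions of $y_0$ and $b$ give $\psi(g)=g^2$ and $\psi'(g)=2g$. Thus $\varphi$ is continuously differentiable and convex, with $\varphi''\le2$ and $\varphi(x)\le x^2$. Also define
$$\chi(w)=\min_{u\ge1}\Big(\frac w{u^2}+2\ln u\Big)=\begin{cases}w,&w\le1,\\1+\ln w,&w\ge1.\end{cases}$$

**Lemma D.1.** *For all $l,r>0$, we have $\varphi(l+r)\le\varphi(l)+\varphi(r)+\chi(2lr)$.*

*Proof.* Assume $l\le r$. If $2lr\le1$, the claim follows from $\varphi(0)=0$ and $\varphi''\le2$.

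Next suppose $l\ge1/\sqrt2$. The function $x^2-\psi(x)$ has derivative $2(x-g)(x-1/g)/x$, so on $(0,g]$ it first increases and then decreases. It vanishes at $g$. At $1/\sqrt2$ it equals $\frac32+2\ln2-\sqrt{8\kappa}>2.886-2.880>0$. Hence $\varphi\ge\psi$ on $[1/\sqrt2,\infty)$. Since $l+r\ge\sqrt2>g$,
$$\varphi(l+r)-\varphi(l)-\varphi(r)\le\psi(l+r)-\psi(l)-\psi(r)=1+\ln\frac{8l^2r^2}{(l+r)^2}\le1+\ln(2lr).$$

Finally, suppose $1/(2r)<l<1/\sqrt2$. The function
$$x\mapsto1+\ln(2xr)+x^2+\varphi(r)-\varphi(x+r)$$
is concave on $[1/(2r),1/\sqrt2]$. The two preceding cases show that it is nonnegative at both endpoints. It is therefore nonnegative at $l$. ∎

Write $Q_J$ for the sum of squared gaps within an interval $J$, with the endpoints of $J$ included.

**Lemma D.2.** *Let $J$ have length $L$. Let $X(u)\subset J$, $u\ge1$, be finite sets that decrease in $u$ and are eventually empty. Then*
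$$\int_1^\infty\big(Q_J(X(u))+u^2|X(u)|\big)\frac{du}{u^3}\ge\frac{\varphi(L)}2.$$

*Proof.* Remove the points of $X(1)$ one at a time, in the order of their disappearance times $u_z$. Removing $z$ merges gaps of lengths $l_z$ and $r_z$, and increases $Q_J$ by $w_z=2l_zr_z$. Twice the integral equals
$$Q_J(X(1))+\sum_z\Big(\frac{w_z}{u_z^2}+2\ln u_z\Big)\ge\sum_{\text{gaps of }X(1)}\varphi(Z)+\sum_z\chi(w_z).$$
Applying Lemma D.1 at each merge bounds the right side below by $\varphi(L)$. ∎

Suppose a policy satisfies (7). Fix $\eta>0$ and an integer $K$. Let $x_k=(1+\eta)^k$, $J_k=(x_{k-1},x_k)$ and $T=x_K$. For $U\in[1,T]$, consider the following input. Packets arrive at the multiples of a small $\delta>0$, the first transmission ends at $U$, and all later ones last $\delta$.

We have $Q(\mathcal A)\le\delta T$. A feasible set is obtained by taking $B-1$ nearly evenly spaced arrivals before $U$, together with all arrivals from $U$ onward. Hence (7) gives
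$$\mathbb E\,Q(X)\le cU^2/B+o(1)\qquad\text{as }\delta\to0,\text{ uniformly in }U.\tag{12}$$

By causality, all these inputs can be coupled to one run in which the first transmission has not yet ended. For $x_k\le U\le T$, let $X_k(U)$ be the set of packets from $J_k$ waiting just before $U$ in that run. For $U>T$, put $X_k(U)=\emptyset$. These sets decrease in $U$.

Apply Lemma D.2 with $u=U/x_k$ and with lengths measured in units of $bx_k/B$. This gives
$$\int_{x_k}^\infty\Big(Q_{J_k}(X_k(U))+\frac{b^2U^2}{B^2}|X_k(U)|\Big)\frac{dU}{U^3}\ge\frac{b^2\varphi(L)}{2B^2},\qquad L=\frac{B\eta}{(1+\eta)b}.$$

Sum over $k\le K$. For $U\le T$, the sets $X_k(U)$ with $x_k\le U$ have at most $B$ points in total. They contain all delivered packets from their blocks, so their costs sum to at most $Q(X)$. The range $U>T$ contributes $\sum_k|J_k|^2/(2T^2)\le1/2$. Taking expectations, using (12) and letting $\delta\to0$, we obtain
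$$\frac{c+b^2}B\,K\ln(1+\eta)+\frac12\ge\frac{Kb^2\varphi(L)}{2B^2}.$$
Letting $K\to\infty$ gives $c^*(B)+b^2\ge b^2\varphi(L)/(2B\ln(1+\eta))$. Since $\varphi(L)/L\to4b$,
$$\liminf_{B\to\infty}c^*(B)+b^2\ge\frac{2b^2\eta}{(1+\eta)\ln(1+\eta)}.$$
Letting $\eta\to0$ yields $\liminf c^*(B)\ge b^2=\kappa$. ∎

## Appendix E: Proof of Theorem V.1

### 1) Bounds on the benchmarks

Let $p=\lfloor N/B\rfloor$. For the final, incomplete phase $p+1$, read $\tau_{(p+1)B}$ and $a_{(p+1)B}$ as $T$. Put
$$\Lambda_i=\tau_{iB}-\tau_{(i-1)B},\qquad\Lambda_i'=a_{iB}-a_{(i-1)B}.$$
By (2), a feasible set has at most $2B-1$ packets in any phase. Both $(\tau_{(i-1)B},\tau_{iB})$ and $(a_{(i-1)B},a_{iB})$ contain only packets of phase $i$. Each is therefore cut into at most $2B$ pieces, and the Cauchy–Schwarz inequality gives
$$\sum_i\Lambda_i^2\le2BQ^*,\qquad\sum_i\Lambda_i'^2\le2BQ^*.\tag{13}$$
Keep-Fresh delivers every $a_k$, so it has $Q(X)\le2BQ^*$.

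Let $V_k=d_{k+1}-d_k$. The age of Keep-Fresh is at least $t-d_k$ on $[d_k,d_{k+1})$, and at least $t-a_{k-1}$ on $[a_{k-1},a_k)$. Integrating each bound gives
$$\sum_kV_k^2\le2H^*,\qquad\sum_kf_k^2\le2H^*.\tag{14}$$

### 2) The age of Backfill

If transmission $k$ is not selected, then $a_k$ is sent in that transmission or earlier. Consecutive transmissions are never both selected. By (1),
$$H-H^*\le\sum_{k\text{ selected}}f_kV_k.$$
Eligibility depends only on the input, and each eligible transmission is selected with probability $1/r$.

Let $k^*$ be the last eligible index in phase $i+1$, if there is one. For eligible $k\le k^*-2$ in this phase, the intervals $[d_k,d_{k+1})$ lie in $[\tau_{iB},\tau_{k^*}]$. Their lengths thus sum to at most $R_i$. At most two eligible indices remain. Their lengths sum to at most $\sqrt{2E'_{i+1}}$, where $E'_{i+1}$ is the sum of $V_k^2$ over the phase.

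Using $B\ge2r$, the Cauchy–Schwarz inequality and (14),
$$\mathbb E\,H-H^*\le\sum_i\frac{2R_i}{rB}\Big(R_i+\sqrt{2E'_{i+1}}\Big)\le\frac2{r^2}\sum_i\Big(E_i+\sqrt{E_iE'_{i+1}}\Big)\le\frac8{r^2}H^*.\tag{15}$$

### 3) The error of Backfill

Let $X'=X\cup\{a_1,\dots,a_N\}$. No gap of $X$ contains two points $a_k<a_{k'}$. Otherwise $k$ would be selected, so $a_{k+1}\in[a_k,a_{k'}]$ would be delivered. Hence $Q(X)\le2Q(X')$.

Call a phase *good* if its final collection is entirely delivered. Each member of that collection is protected from its arrival until the next phase ends. In particular, every phase $i\ge p$ is good.

Suppose $i<p$ and $\Lambda_{i+1},\Lambda'_{i+1}\le R_i$. The $f_k$ of phase $i+1$ sum to $\Lambda'_{i+1}$, so at least $B/2$ of its transmissions are eligible. At least $q$ are then selected, and phase $i$ is good.

Consequently, if phase $i$ is not good, the interval $[a_{(i-1)B},a_{iB}]$ contributes to $Q(X')$ at most
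$$E_i=\frac{rR_i^2}B\le\frac rB\big(\Lambda_{i+1}^2+\Lambda_{i+1}'^2\big).$$
By (13), these contributions total at most $4rQ^*$.

For a good phase with $\Lambda_i'>0$, choose $j$ with $\Lambda_i'/q\le\ell_j<2\Lambda_i'/q$. The interval $(a_{(i-1)B},a_{iB}]$ contains at most $q$ points of $G_j$. So all $j$-leaders of the phase are collected and delivered. Every gap of $X'$ in this interval then has $Z'<\ell_j$, which gives
$$\sum Z'^2\le\ell_j\Lambda_i'\le8r\Lambda_i'^2/B,$$
since $q\ge B/(4r)$. Now use $Z^2\le2Z'^2+2(Z-Z')^2$ and (13). The good phases contribute at most $32rQ^*+2Q(\mathcal A)$. Altogether,
$$Q(X)\le2(36r+2)Q^*\le74rQ^*.\tag{16}$$

Take $r=\lceil\sqrt{8/\epsilon}\,\rceil<4\epsilon^{-1/2}$. If $B\ge2r$, then (15) and (16) prove the upper bound. If $B<2r$, use Keep-Fresh, whose ratio is at most $2B\le16\min\{B,\epsilon^{-1/2}\}$.

### 4) Lower bound

Let $n=\min\{B,\lfloor\epsilon^{-1/2}\rfloor\}$ and $T=2nP+1$ for a large integer $P$. Packets arrive at $1,2,\dots,T$. The service times repeat a pattern of one transmission of length $n$ followed by $n$ of length $1$.

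Each period of $2n$ integers has one run of $n-1$ integers that are not start times. Hence $M(s,t)\ge(t-s)/2-(n-1)/2$ for arrivals $s\le t$. The even integers are therefore feasible, and $Q^*\le2T$. The age of Keep-Fresh never exceeds $n+1$, so $\epsilon H^*\le2\epsilon nT\le4P+2$.

Call transmission $k$ *old* if it does not carry the packet generated at $\tau_k$. An old transmission with $k\le N-2$ raises the age at least one unit above (1) throughout $[d_k,d_{k+1})$. This interval has length at least one. The age constraint thus permits at most $4P+4$ old transmissions in expectation.

A delivered packet generated strictly inside one of the $P$ long transmissions is either carried by an old transmission or still waiting at $T$. So $X$ cuts these $P$ intervals, of total length $nP$, into at most $5P+4+B$ pieces in expectation. By the Cauchy–Schwarz and Jensen inequalities,
$$\frac{\mathbb E\,Q(X)}{Q^*}\ge\frac{(nP)^2}{(5P+4+B)(4nP+2)}\longrightarrow\frac n{20}\qquad\text{as }P\to\infty.$$
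Since $n\ge\frac12\min\{B,\epsilon^{-1/2}\}$, the lower bound follows. ∎
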